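# The many-copy limit of Ziv-Zakai-type bounds for general statistical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parameter of interest is a sum over $n$ independent copies of an arbitrary statistical model, I show that the best Ziv-Zakai-type bound, divided by $n$, converges to the best Bayesian Cramér-Rao bound for one copy, suitably generalized. No smoothness, identifiability, or finite dimension is assumed, and $e^{o(\sqrt n)}$ hypotheses do no better than two.

## I. Introduction

Tsang [1] extended the Ziv-Zakai bounds [2, 3] to any function $\beta$ on a general parameter space, by means of a freely chosen transport of that space called a flock. The minimum mean-square error is additive: for $n$ independent copies of a model, the error for $\beta(\theta_1)+\dots+\beta(\theta_n)$ is $n$ times that for one copy. Is the bound from the best flock additive too? Jeong, Dytso, and Cardone [4] proved that sums of coordinatewise Ziv-Zakai bounds tensorize, but their result does not cover a single function of all the coordinates, which a flock may move in any correlated way.

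This paper shows that the answer is no and finds the exact limit of the bound per copy in every model. For regular models, the limit is the optimal Gill-Levit form [5, 6] of the Bayesian Cramér-Rao bound. The two types of bounds are known to agree as the noise vanishes [1, 4]. Here they agree at any fixed noise level, so the threshold effects for which Ziv-Zakai bounds are valued disappear. For other models, the limit is a Cramér-Rao bound that needs no manifold structure, something noted to be lacking in Ref. [1].

The formula for the limit extends the optimal-bias bound [7]; smooth surrogates for $\beta$ also appear in Ref. [8]. Sums over many hidden parameters have been studied in the empirical-Bayes [9] and minimax [10] settings. Closest in method are the derivation of the Poincaré inequality from dimension-free concentration via the central limit theorem [11] and the Gaussian limit of Strassen's transport problem [12]. The proof borrows one-step estimators and Le Cam's likelihood expansion [13], along with the calculus of Wasserstein curves [14].

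## II. Main result

Let $\Theta$ and $\mathcal Y$ be standard Borel spaces. The hidden parameter $X\in\Theta$ has prior $\pi$, the observation $Y\in\mathcal Y$ has law $P_\theta$ given $X=\theta$, and $\beta\in L^2(\pi)$. Denote the minimum mean-square error by $\mathsf E\equiv\mathbb E\operatorname{Var}[\beta(X)|Y]$. For independent copies $(X_i,Y_i)$, the parameter of interest is $\beta_n\equiv\sum_{i=1}^n\beta(\theta_i)$.

I take the $n$-copy parameter space to be $\Theta^n\times[0,1]$, with prior $\pi^{(n)}\equiv\pi^{\otimes n}\otimes\mathrm{Leb}$. The last coordinate affects neither the observation nor $\beta_n$ and only lets a flock randomize (see Remark 1). A *flock* at time $t$ is a measurable map $T:\Phi\to\Phi'$ between Borel subsets of this space, together with a measure $\pi_t$ on $\Phi$, such that

$$\pi_tT^{-1}=\pi^{(n)}\ \text{ on }\Phi',\qquad \beta_n(T\theta)\ge\beta_n(\theta)+t\quad \pi_t\text{-a.e.}$$

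Let $f,f_t$ be the densities of $\pi^{(n)},\pi_t$ with respect to a common measure $\mu$. The *reward* of the flock, called $g_1(t)$ in Ref. [1], is

$$g\equiv\int_\Phi d\mu(\theta)\,\big\|f(\theta)P^{(n)}_\theta\wedge f_t(\theta)P^{(n)}_{T\theta}\big\|,\tag{2.1}$$

where $P^{(n)}_\theta\equiv\bigotimes_iP_{\theta_i}$ and $\|\cdot\wedge\cdot\|$ is the total mass of the minimum of two measures. Let $g^{(n)}(t)$ be the supremum over flocks. It is nonincreasing, so valley-filling has no effect, and the best mean-square bound that Ref. [1] offers is

$$\mathsf Z^{(n)}\equiv\frac12\int_0^\infty dt\,t\,g^{(n)}(t)\le n\mathsf E .$$

This bound rests on the inequality, proved there for every estimator $\check\beta$,

$$g^{(n)}(t)\le\Pr(|\check\beta-\beta_n|\ge t/2).\tag{2.2}$$

To describe the limit, write $Ph\equiv\int h\,dP$. Call $\psi(P)=F(Ph)$ a *moment functional* if $h:\mathcal Y\to\mathbb R^k$ is bounded and measurable, $k$ is finite, and $F$ is smooth. Its influence function is

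$$\dot\psi(P,y)\equiv\nabla F(Ph)\cdot[h(y)-Ph].$$

Inside expectations, $\beta$, $\psi$, and $\dot\psi$ stand for $\beta(X)$, $\psi(P_X)$, and $\dot\psi(P_X,Y)$. Define

$$\mathsf C\equiv\inf_\psi\mathbb E\big[(\beta-\psi)^2+\dot\psi^2\big]=\inf_\psi\mathbb E\big[(\beta-\psi-\dot\psi)^2\big].\tag{2.3}$$

The variables $\psi+\dot\psi$ form a linear space. Call a square-integrable $S(X,Y)$ a *score* if it is orthogonal to all of them. Then

$$\mathsf C=\sup_S\frac{[\mathbb E(S\beta)]^2}{\mathbb E(S^2)},\tag{2.4}$$

with $0/0\equiv0$, and the supremum is attained by the projection of $\beta$ onto the scores. Example 1 shows that $\mathsf C$ is the optimal Gill-Levit bound when the model is regular. Let $Q$ be the standard normal tail probability.

**Theorem 1.** *For every model, prior, and $\beta\in L^2(\pi)$,*

$$\lim_{n\to\infty}g^{(n)}(t\sqrt n)=2Q\Big(\frac{t}{2\sqrt{\mathsf C}}\Big)\quad\text{for all }t>0,\qquad \lim_{n\to\infty}\frac{\mathsf Z^{(n)}}{n}=\mathsf C,\tag{2.5}$$

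*where the first limit is zero if $\mathsf C=0$.*

*Proof.* Steps 1 and 2 bound every flock from above, Steps 3 to 5 construct a matching flock, and Step 6 integrates over $t$.

*Step 1: an estimator with side information.* Call $G$ *side information* if it takes values in a standard Borel space and is independent of $Y^n$ given $X^n$. Let $I\equiv I(X^n;Y^n|G)$ be the conditional mutual information, and let $\hat P_i$ be the law of $Y_i$ given $(G,Y^{i-1})$. Fix a moment functional $\psi$ and put

$$\check\beta\equiv\sum_i\big[\psi(\hat P_i)+\dot\psi(\hat P_i,Y_i)\big].$$

Let $\Delta_i$ be the $i$th summand minus the same expression with $P_{X_i}$ in place of $\hat P_i$. Write $x_i=P_{X_i}h$, $\hat x_i=\hat P_ih$, and $\delta_i=|x_i-\hat x_i|$. Pinsker's inequality and the chain rule give

$$\sum_i\mathbb E\delta_i^2\le2\|h\|_\infty^2\sum_i\mathbb E\,D_{\rm KL}(P_{X_i}\|\hat P_i)=2\|h\|_\infty^2I .$$

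For a constant $K_1$ depending only on $F$ and $h$, one has $|\Delta_i|\le K_1\delta_i$ and

$$\big|\mathbb E(\Delta_i|X^n,G,Y^{i-1})\big|=\big|F(\hat x_i)+\nabla F(\hat x_i)\cdot(x_i-\hat x_i)-F(x_i)\big|\le K_1\delta_i^2 .$$

The $\Delta_i$ minus these conditional means are martingale differences. Hence $\mathbb E|\sum_i\Delta_i|\le K(I+\sqrt I)$, with $K$ independent of $n$ and $G$.

Adding a constant to $\psi$ so that $\mathbb E(\psi-\beta)=0$ can only reduce $\kappa^2\equiv\mathbb E[(\psi+\dot\psi-\beta)^2]$, so assume that this has been done. Then

$$\frac{\check\beta-\beta_n}{\sqrt n}=N_n+r_n,\qquad \mathbb E|r_n|\le\frac{K(I+\sqrt I)}{\sqrt n}.\tag{2.6}$$

Here $N_n\equiv n^{-1/2}\sum_i(\psi+\dot\psi-\beta)(X_i,Y_i)$ does not involve $G$ and converges in law to $N(0,\kappa^2)$.

*Step 2: the upper bound.* Take a flock at time $t\sqrt n$. Let $\Xi\sim\pi^{(n)}$ be the full parameter and $B$ an independent fair bit. Define $G$ as follows.

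- If $B=0$ and $\Xi\in\Phi$, set $G=(\Xi,T\Xi)$.
- If $B=1$ and $\Xi\in\Phi'$, draw $\theta$ from the disintegration of $\pi_t$ given $T\theta=\Xi$, and set $G=(\theta,\Xi)$.
- Otherwise, set $G=(\Xi,\Xi)$.

At most two candidates remain, so $I\le\ln2$.

Given $G=(\theta,T\theta)$, decide for $T\theta$ if $\check\beta\ge\beta_n(\theta)+t\sqrt n/2$. The integrand in Eq. (2.1) is at most the sum of the two error probabilities of this test, weighted by $f$ and $f_t$. For $0<\eta<t/2$, it follows that

$$\begin{aligned}g&\le\Pr(N_n+r_n\ge t/2\,|\,B=0)+\Pr(N_n+r_n<-t/2\,|\,B=1)\\&\le\Pr(|N_n|\ge t/2-\eta)+2\,\mathbb E|r_n|/\eta,\end{aligned}\tag{2.7}$$

because $N_n$ is independent of $B$. The last term vanishes uniformly over flocks. Letting $n\to\infty$, $\eta\to0$, and $\kappa^2\to\mathsf C$ gives $\limsup g^{(n)}(t\sqrt n)\le2Q(t/(2\sqrt{\mathsf C}))$.

*Step 3: from a score to a coupling.* Assume $\mathsf C>0$ in Steps 3 to 5. Write a score as $S=s(X)-w(X,Y)$ with $s=\mathbb E(S|X)$, so that $\mathbb E(w|X)=0$. Being a score means

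$$\mathbb E(s\psi)=\mathbb E(w\dot\psi)\quad\text{for all }\psi.\tag{2.8}$$

In particular, $\mathbb Es=0$.

Let $S$ be the projection onto the scores of $\beta^R$, the function $\beta$ clipped to $[-R,R]$. As $R\to\infty$, both $\mathbb E(S\beta)$ and $\mathbb E(S^2)$ tend to $\mathsf C$. Fix $R$ large enough that $\mathbb E(S\beta)>0$.

Let $\chi$ be smooth, with $\chi(x)=x$ on $[-R,R]$, $0\le\chi'\le1$, and $|\chi|\le R+1$. Replacing $\psi$ by $\chi\circ\psi$ increases neither $(\beta^R-\psi)^2$ nor $\dot\psi^2$. Equation (2.3) for $\beta^R$ therefore has a uniformly bounded minimizing sequence $\psi_j$. Since $\beta^R-\psi_j-\dot\psi_j\to S$ in $L^2$,

$$s\text{ is bounded},\qquad w=\lim_j\dot\psi_j\text{ in }L^2.\tag{2.9}$$

Define the probability measure $\rho_\epsilon\equiv(1+\epsilon s)\pi$ for small $\epsilon>0$, and the Hellinger distance $d(\theta,\phi)\equiv2\|\sqrt{P_\theta}-\sqrt{P_\phi}\|_2$. I claim that there are couplings $\gamma_\epsilon$ of $\theta\sim\pi$ and $\phi\sim\rho_\epsilon$ with

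$$\int d(\theta,\phi)^2d\gamma_\epsilon\le\frac{\epsilon^2\,\mathbb Ew^2}{1-\epsilon\|s\|_\infty},\tag{2.10}$$

$$\lim_{\epsilon\to0}\int[\beta(\phi)-\beta(\theta)]^2d\gamma_\epsilon=0.\tag{2.11}$$

Take successively finer finite partitions $\mathcal A_k$ that generate the Borel sets of $\mathcal Y$. Let $d_k$ be the distance $d$ computed on $\mathcal A_k$, so that $d_k\uparrow d$ by martingale convergence. For $\delta>0$ and $A\in\mathcal A_k$, put

$$x_A(\theta)=2\sqrt{P_\theta(A)+\delta},\qquad b_A(\theta)=\frac{P_\theta[w(\theta,\cdot)1_A]}{\sqrt{P_\theta(A)+\delta}} .$$

The Cauchy-Schwarz inequality gives $\mathbb E|b|^2\le\mathbb Ew^2$. A smooth function $F(x)$ is a moment functional, and Eq. (2.8) becomes

$$\mathbb E[sF(x)]=\mathbb E[b\cdot\nabla F(x)].$$

Thus the law $\nu_\tau$ of $x$ under $\rho_\tau$ solves the continuity equation $\partial_\tau\nu_\tau+\operatorname{div}(v_\tau\nu_\tau)=0$, where $v_\tau$ is the conditional mean of $b/(1+\tau s)$ given $x$ under $\rho_\tau$. For $\tau\le\epsilon$, Jensen's inequality gives

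$$\int|v_\tau|^2d\nu_\tau\le\frac{\mathbb Ew^2}{1-\epsilon\|s\|_\infty}.$$

A weakly continuous solution of the continuity equation with finite second moments obeys $W_2(\nu_0,\nu_\epsilon)\le\int_0^\epsilon\|v_\tau\|_{L^2(\nu_\tau)}d\tau$ [14, Theorem 8.3.1]. Lift an optimal coupling to $\Theta^2$ by disintegration and take $\delta$ small. This yields a coupling $\gamma^k$ of $\pi$ and $\rho_\epsilon$ for which $\int d_k^2\,d\gamma^k$ exceeds the right-hand side of Eq. (2.10) by at most $1/k$.

Give $\Theta$ a Polish topology, with the same Borel sets, that makes the countably many functions $P_\theta(A)$ continuous [15, Sec. 13]. The $\gamma^k$ have fixed marginals and hence a weak limit point $\gamma_\epsilon$. Each $d_j$ is bounded and continuous, and $d_j\le d_k$ for $k\ge j$. So Eq. (2.10) holds with $d_j$ in place of $d$, and then for $d$ by monotone convergence.

It remains to arrange Eq. (2.11). Let $z(\theta)\in[0,1]^{\mathbb N}$ list all the $P_\theta(A)$. It determines $P_\theta$, so Eq. (2.10) depends only on the joint law of $z=z(\theta)$ and $z'=z(\phi)$. Keep this law and redraw $\theta$ and $\phi$ as follows.

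Choose a measurable $\Gamma$ such that $\Gamma(z,U)\sim\pi(\cdot|z)$ for an independent uniform $U$. Set $\theta=\Gamma(z,U)$ and $\phi_0=\Gamma(z',U)$. Since

$$\rho_\epsilon(\cdot|z')\ge(1-2\epsilon\|s\|_\infty)\,\pi(\cdot|z'),$$

resampling $\phi_0$ with probability $2\epsilon\|s\|_\infty$ from the remainder produces $\phi\sim\rho_\epsilon(\cdot|z')$.

By Eq. (2.10), $z'-z\to0$ coordinatewise in probability, and the law of $(z',U)$ is at most twice that of $(z,U)$. Lusin's theorem, applied to $\beta\circ\Gamma$, then shows that $\beta(\phi)-\beta(\theta)\to0$ in probability. The squared differences are uniformly integrable because $\rho_\epsilon\le2\pi$, and Eq. (2.11) follows.

*Step 4: the coupling is differentiable in quadratic mean.* The idea here is that of Ref. [14, Proposition 8.4.6]. Let $a$ and $a'$ be the square-root densities of $\gamma_\epsilon(d\theta,d\phi)P_\phi(dy)$ and $\gamma_\epsilon(d\theta,d\phi)P_\theta(dy)$ with respect to their sum. Put $V=2(a-a')/\epsilon$. Equation (2.10) gives $\|V\|_2^2\le\mathbb Ew^2+o(1)$.

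For a moment functional, $|P_\phi h-P_\theta h|\le\|h\|_\infty d(\theta,\phi)$. Taylor's theorem therefore yields

$$\begin{aligned}\epsilon\,\mathbb E(s\psi)&=\int[\psi(P_\phi)-\psi(P_\theta)]\,d\gamma_\epsilon\\&=\int\dot\psi(P_\phi,y)\,(a^2-a'^2)+O(\epsilon^2)\\&=\epsilon\langle V,\dot\psi\,a\rangle+O(\epsilon^2),\end{aligned}$$

where the last line uses $a^2-a'^2=2a(a-a')-(a-a')^2$ and the boundedness of $\dot\psi$. By Eq. (2.8), $\langle V,\dot\psi a\rangle\to\mathbb E(w\dot\psi)$.

Under $a^2$, the pair $(\phi,y)$ has density $1+\epsilon s$ with respect to the law of $(X,Y)$. So Eq. (2.9) implies $\langle V,wa\rangle\to\mathbb Ew^2$, with $w=w(\phi,y)$. Expanding the square gives $\|V-wa\|_2\to0$, that is, $a'=(1-\epsilon w/2)a+o(\epsilon)$.

Now define two probability measures,

$$H_0\equiv\gamma_\epsilon(d\theta,d\phi)P_\theta(dy),\qquad H_1\equiv\frac{\gamma_\epsilon(d\theta,d\phi)P_\phi(dy)}{1+\epsilon s(\phi)} .$$

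Under $H_1$, the pair $(\phi,y)$ has exactly the law of $(X,Y)$. The expansion above becomes

$$\sqrt{H_0}=\big[1+\tfrac\epsilon2S(\phi,y)\big]\sqrt{H_1}+o(\epsilon)\quad\text{in }L^2.$$

Take $\epsilon=c/\sqrt n$ and $\sigma^2=c^2\mathbb E(S^2)$. Put $W=\sqrt{dH_0/dH_1}-1$, using the absolutely continuous part. Under $H_1$, one has $W=\epsilon S/2+o(\epsilon)$ in $L^2$, and the mean of $W$ is

$$-\tfrac12\big\|\sqrt{H_0}-\sqrt{H_1}\big\|_2^2=-\frac{\sigma^2}{8n}+o(1/n).$$

Under $H_1^{\otimes n}$, therefore, $\sum W_i=\frac\epsilon2\sum S_i-\sigma^2/8+o_P(1)$, while $\sum W_i^2\to\sigma^2/4$ and $\max|W_i|\to0$ in probability. The log-likelihood ratio is

$$\Lambda=2\sum_i\ln(1+W_i)=\frac c{\sqrt n}\sum_iS(\phi_i,y_i)-\frac{\sigma^2}2+o_P(1).\tag{2.12}$$

Averaging $\min(1,e^\Lambda)$ gives

$$\|H_0^{\otimes n}\wedge H_1^{\otimes n}\|\to2Q(\sigma/2).\tag{2.13}$$

*Step 5: the flock.* Under $\gamma_\epsilon$, the mean of $\beta(\phi)-\beta(\theta)$ is $\epsilon\mathbb E(S\beta)$, and its variance vanishes by Eq. (2.11). Under $\gamma_\epsilon^{\otimes n}$, then,

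$$\frac{\beta_n(\phi)-\beta_n(\theta)}{\sqrt n}\to c\,\mathbb E(S\beta)\quad\text{in }L^2.\tag{2.14}$$

Choose $c>t/\mathbb E(S\beta)$, so that the event $\mathcal R=\{\beta_n(\phi)\ge\beta_n(\theta)+t\sqrt n\}$ has probability tending to one.

Split the extra coordinate $u$ into independent uniform variables $u_1,u_2$. Realize $\phi$ as a measurable function of $(\theta,u_1)$, with $(\theta,\phi)\sim\gamma_\epsilon^{\otimes n}$ under $\pi^{(n)}$. Put

$$T(\theta,u)=(\phi,u_2),\qquad \tilde\pi=1_{\mathcal R}\prod_i[1+\epsilon s(\phi_i)]^{-1}\,\pi^{(n)} .$$

Without the indicator, $T$ would push $\tilde\pi$ to $\pi^{(n)}$. Hence $\tilde\pi T^{-1}=\lambda\pi^{(n)}$ for a function $0\le\lambda\le1$. The choices

$$\Phi'=\{\lambda>0\},\qquad\Phi=\mathcal R\cap T^{-1}\Phi',\qquad\pi_t=\tilde\pi/(\lambda\circ T)$$

define a flock at time $t\sqrt n$. Since $\mathcal R\setminus\Phi$ is null and $\pi_t\ge\tilde\pi$, its reward is at least

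$$\|H_0^{\otimes n}\wedge H_1^{\otimes n}\|-\gamma_\epsilon^{\otimes n}(\mathcal R^c).$$

Apply Eq. (2.13), then let $c\downarrow t/\mathbb E(S\beta)$ and $R\to\infty$. This proves the first limit in Eq. (2.5).

*Step 6: integration.* Let $\xi_n=(\beta_n-n\mathbb E\beta)/\sqrt n$. Equation (2.2) with a constant estimator gives $g^{(n)}(t\sqrt n)\le\Pr(|\xi_n|\ge t/2)$. The $\xi_n^2$ are uniformly integrable, since $\xi_n$ converges in law to a normal variable with the same variance. The limit can therefore be taken inside the integral:

$$\frac{\mathsf Z^{(n)}}n\to\int_0^\infty dt\,t\,Q\Big(\frac t{2\sqrt{\mathsf C}}\Big)=\mathsf C.\qquad\blacksquare$$

The same limit governs a much larger class of bounds. Any side information $G$ gives the genie-aided lower bound $\mathbb E\operatorname{Var}(\beta_n|G,Y^n)$ on $n\mathsf E$. Let $\mathsf G^{(n)}(I)$ be its supremum subject to $I(X^n;Y^n|G)\le I$. Every genie that leaves at most $e^I$ candidates is allowed.

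**Theorem 2.** *If $I_n\to\infty$ and $I_n=o(\sqrt n)$, then $\mathsf G^{(n)}(I_n)/n\to\mathsf C$. The conclusion can fail for $I_n=\sqrt n$.*

*Proof.* Take the estimator in Step 1 and clip $(\check\beta-n\mathbb E\beta)/\sqrt n$ to $[-R,R]$. By Eq. (2.6), its distance from $\xi_n$ is at most

$$|N_n|+\min(|r_n|,2R)+(|\xi_n|-R)_+ .$$

The first term has $L^2$ norm $\kappa$. The second vanishes in $L^2$ as $n\to\infty$, uniformly in $G$. The third vanishes in $L^2$ as $R\to\infty$, uniformly in $n$. Hence $\limsup\mathsf G^{(n)}(I_n)/n\le\mathsf C$.

For the converse, assume $\mathsf C>0$ and take $S$ from Step 3. Fix $c_1,\dots,c_M>0$, put $\epsilon_k=c_k/\sqrt n$, and let $B$ be an independent uniform index. Set $\theta^B=X^n$ and draw $\phi$ from $\gamma_{\epsilon_B}^{\otimes n}(\cdot|\theta^B)$. For $k\ne B$, draw $\theta^k$ independently from $\gamma_{\epsilon_k}^{\otimes n}(\cdot|\phi)$. Revealing $G=(\phi,\theta^1,\dots,\theta^M)$ leaves $I\le\ln M$.

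Take as a reference the law under which $\phi\sim\pi^{\otimes n}$, all the candidates are drawn from $\phi$, and $Y^n\sim P^{(n)}_\phi$. The log-likelihood ratio of $B=k$ against it is Eq. (2.12) with $c=c_k$. These likelihood ratios converge jointly to those of observing $c_B$ in Gaussian noise of variance $1/\mathbb E(S^2)$. The limits have unit mean, so the ratios are uniformly integrable and the singular parts vanish. The minimum mean-square error for $c_B$ thus converges to its value in the Gaussian problem.

That value approaches $1/\mathbb E(S^2)$ when the $c_k$ approximate a wide normal law. Since $\beta_n(\phi)$ is revealed, Eq. (2.14) gives

$$\liminf_n\frac{\mathsf G^{(n)}(I_n)}n\ge\frac{[\mathbb E(S\beta)]^2}{\mathbb E(S^2)},$$

and the right-hand side can be made arbitrarily close to $\mathsf C$.

For the last claim, let $X$ be a fair bit, $\beta(\theta)=\theta$, and $Y$ equal to $X$ flipped with probability $1/4$. A function of $P(\{1\})$ that equals $0$ near $1/4$ and $1$ near $3/4$ shows that $\mathsf C=0$. Toss a fair bit $B$. If $B=0$, reveal $G=X^n$. If $B=1$, first change each $1$ to $0$ independently with probability $n^{-1/2}$. Then

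$$I\le\sum_i\mathbb ED_{\rm KL}(P_{X_i}\|P_{G_i})\le\sqrt n.$$

The four probabilities of $(G_i,Y_i)$ are at least $1/8$ when $B=0$ and change by $O(n^{-1/2})$ when $B=1$. The error probability in guessing $B$ is therefore bounded away from zero. But $\beta_n-\sum G_i$ is zero when $B=0$, and exceeds $\sqrt n/3$ with probability tending to one when $B=1$. Every estimator thus errs by at least $\sqrt n/6$ with probability bounded away from zero. $\blacksquare$

*Remark 1.* The upper bound in Theorem 1 also holds without the extra coordinate, since a flock may ignore it. So does the lower bound if $\pi$ is nonatomic and the model is dominated. To see this, take a randomized flock at time $t'>t$. Partition $\Theta^n$ into countably many cells on which $\beta_n$ varies by less than $(t'-t)/2$ and $P^{(n)}_\theta$ by less than $\eta$ in total variation. Let $r_{ij}$ and $r'_{ij}$ be the $\pi^{(n)}$-mass and $\pi_t$-mass sent from cell $i$ to cell $j$. Cut disjoint source pieces of prior mass $r_{ij}$ from cell $i$, and disjoint target pieces of prior mass $r'_{ij}$ from cell $j$. When both masses are positive, join the pieces by an isomorphism of their normalized measures. The result is a flock at time $t$ whose reward differs by $O(\eta)$.

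*Remark 2.* The $M$-ary Ziv-Zakai bounds [3, 4] have the same ceiling whenever $\ln M=o(\sqrt n)$. Their reward at time $t\sqrt n$ is $M/(M-1)$ times the error probability of locating the true parameter in a list. Its position is uniform and independent of the parameter, and $\beta_n$ increases by at least $t\sqrt n$ from each entry to the next. Choose the entry whose $\beta_n$ is nearest to $\check\beta$. An upward error is impossible from the last position and a downward error from the first, so the final bound in Eq. (2.7) and Step 6 apply unchanged.

*Remark 3.* The simpler bound $\mathsf Z_2$ of Ref. [1] is at most $\mathsf Z^{(n)}$ and so obeys the same ceiling. I have not determined its exact limit.

## III. Examples

**Example 1.** Let $\Theta$ be a connected smooth manifold without boundary, and assume the following.

- The root density $\sqrt{p_\theta}$ is continuously differentiable in $L^2$.
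- The Fisher information $J$ is a smooth and complete Riemannian metric.
- The prior density is smooth and positive, and $\beta$ is smooth.
- For some bounded $h$, the map $\theta\mapsto P_\theta h\in\mathbb R^k$ is a homeomorphism onto its image.

Gradients and norms on $\Theta$ refer to $J$. Let $\operatorname{div}_\pi$ be the divergence with respect to $\pi$, and $L$ the Friedrichs extension of $-\operatorname{div}_\pi\nabla$. The Gill-Levit bound [5, 6] for a smooth, compactly supported vector field $v$ is

$$\mathsf B(v)\equiv\frac{[\mathbb E(v^a\partial_a\beta)]^2}{\mathbb E|v|^2+\mathbb E[(\operatorname{div}_\pi v)^2]} .$$

I claim that

$$\mathsf C=\sup_v\mathsf B(v)=\mathsf D\equiv\mathbb E\Big[\beta\,\frac L{1+L}\,\beta\Big].\tag{3.1}$$

First, $s=-\operatorname{div}_\pi v$ and $w=v^a\partial_a\ln p_\theta$ satisfy Eq. (2.8), by integration by parts. Their ratio in Eq. (2.4) is $\mathsf B(v)$, so $\sup\mathsf B\le\mathsf C$.

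Second,

$$\mathsf D=\inf_{m\in C_c^\infty}\mathbb E\big[(\beta-m)^2+|\nabla m|^2\big].\tag{3.2}$$

The minimizer in the form domain is $m_*=(1+L)^{-1}\beta$, which is smooth by elliptic regularity. Completeness provides compactly supported smooth cutoffs $0\le\chi_k\le1$, with $\chi_k\to1$ pointwise and $|\nabla\chi_k|\to0$ uniformly. For $v_k=\chi_k\nabla m_*$, one has $v_k\to\nabla m_*$ and $-\operatorname{div}_\pi v_k\to\beta-m_*$ in $L^2$. Thus $\mathsf B(v_k)\to\mathsf D$ if $\mathsf D>0$, and $\mathsf D\le\sup\mathsf B$ in any case.

Third, to prove $\mathsf C\le\mathsf D$, fix $m\in C_c^\infty$, a compact neighborhood $\mathcal K$ of its support, and $0<\eta<1$. By compactness and continuity, finitely many bounded components can be added to $h$ so that, on $\mathcal K$, every unit vector $v^a\partial_a\ln p_\theta$ in $L^2(P_\theta)$ lies within $\eta$ of the span of the components of $h-P_\theta h$. Then $x(\theta)=P_\theta h$ is an immersion on $\mathcal K$.

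Let $\ell(\theta)\in\mathbb R^k$ minimize $\operatorname{Var}_\theta(\ell\cdot h)+\delta|\ell|^2$ subject to $\ell\cdot\partial_ax=\partial_am$. This $\ell$ is continuous on $\mathcal K$ and vanishes off the support of $m$. Projection onto the span reduces the norm of each $v^a\partial_a\ln p_\theta$ by a factor no smaller than $\sqrt{1-\eta^2}$. By the Riesz representation, the minimum therefore decreases, as $\delta\downarrow0$, to at most $|\nabla m|^2/(1-\eta^2)$.

Uniformly on $\mathcal K$,

$$m(\phi)-m(\theta)-\ell(\theta)\cdot[x(\phi)-x(\theta)]=o(|x(\phi)-x(\theta)|).$$

This is the hypothesis of Whitney's extension theorem [16], which supplies $F\in C^1(\mathbb R^k)$ with $F(x)=m$ and $\nabla F(x)=\ell$ on $\mathcal K$. By the homeomorphism assumption, $x(\operatorname{supp}m)$ is at positive distance from $x(\Theta\setminus\mathcal K)$. Multiply $F$ by a cutoff that is one near the former set and zero near the latter, and mollify. The resulting moment functionals give

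$$\mathsf C\le\mathbb E\Big[(\beta-m)^2+\frac{|\nabla m|^2}{1-\eta^2}\Big].$$

Letting $\eta\to0$ and using Eq. (3.2) completes the proof of Eq. (3.1).

**Example 2.** Let $\theta$ be a uniform phase, $\beta=\cos\theta$, and

$$Y\sim N\big((a\cos\theta,\ a\sin\theta,\ b\cos2\theta,\ b\sin2\theta),\ I_4\big),\qquad a>0 .$$

The second harmonic cannot distinguish opposite phases. For one copy, send each $\theta$ with $\cos\theta\le-t/2$ to its opposite. This flock has reward $2Q(a)\Pr(\cos X\le-t/2)$. For many copies, apply Eq. (3.1) with $L\beta=\beta/J$ and $J=a^2+4b^2$. The results are

$$\mathsf E\ge\mathsf Z^{(1)}\ge\frac{Q(a)}2,\qquad\lim_{n\to\infty}\frac{\mathsf Z^{(n)}}n=\frac1{2(1+a^2+4b^2)} .$$

The one-copy bound detects the ambiguity for every $b$, whereas the many-copy limit tends to zero as $b\to\infty$. Additivity thus fails by an arbitrarily large factor.

**Example 3.** Suppose that $\Theta\subset\mathbb R^p$ and $d(\theta,\phi)\ge c|\theta-\phi|^\alpha$ with $c>0$ and $0<\alpha<1$. The delay of a rectangular pulse in white Gaussian noise, with a bounded prior window, has $\alpha=1/2$.

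Then $\mathsf C=0$ for every prior and every $\beta$. Otherwise, take the score and coupling of Step 3, and put $q=\min(2,1/\alpha)>1$. For any bounded Lipschitz function $F$ on $\Theta$, the boundedness of $d$ and Eq. (2.10) give

$$\epsilon\,|\mathbb E(sF)|=\Big|\int[F(\phi)-F(\theta)]\,d\gamma_\epsilon\Big|=O\Big(\int d(\theta,\phi)^q\,d\gamma_\epsilon\Big)=O(\epsilon^q).$$

So $s=0$, contradicting $\mathbb E(S\beta)>0$. For the pulse, the true error $n\mathsf E$ grows linearly unless $\beta$ is almost surely constant, yet even the best flock gives only $o(n)$.

**Example 4.** Let $\Theta=\mathbb R^{\mathbb N}$ have independent standard normal coordinates, each observed in independent Gaussian noise of variance $\sigma_j^2>0$. Expand $\beta=\sum_k\hat\beta_kH_k$ in orthonormal Hermite polynomials, where $k$ ranges over finitely supported multi-indices. Then

$$\mathsf C=\sum_k\hat\beta_k^2\Big[1-\frac1{1+\sum_jk_j\sigma_j^2}\Big],\qquad\mathsf E=\sum_k\hat\beta_k^2\Big[1-\prod_j\frac1{(1+\sigma_j^2)^{k_j}}\Big].\tag{3.3}$$

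The second formula follows from Mehler's formula.

For the first, let $\beta$ be a polynomial in $p$ coordinates. Equation (3.1) gives the formula for the model consisting of those coordinates, where $LH_k=(\sum_jk_j\sigma_j^2)H_k$. The moment functionals of that model remain moment functionals of the full model. Its Gill-Levit scores also remain scores, by integration by parts with the other coordinates fixed. Equations (2.3) and (2.4) then show that the two models have the same $\mathsf C$. The general case follows because $\sqrt{\mathsf C}$ is a seminorm of $\beta$ bounded by the $L^2$ norm.

By Eq. (3.3), the best flock is asymptotically exact if and only if $\beta$ is affine, meaning that $\hat\beta_k=0$ whenever $\sum_jk_j\ge2$. In particular, consider the square of the norm studied in Ref. [1], with $n$ standard normal coordinates and noise variance $\sigma^2$. The best bound per coordinate tends to $4\sigma^2/(1+2\sigma^2)$, while the true error per coordinate is $2-2/(1+\sigma^2)^2$.

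## IV. Geometric picture

Reference [1] pictures a flock as players who travel between level sets of $\beta$, called stages, and asks how this relates to the vector fields behind the Bayesian Cramér-Rao bounds [6]. Theorem 1 gives an exact relation: the second picture is the many-copy limit of the first.

An informal count explains why. With $n$ copies, a player must gain order $\sqrt n$ in level while changing the law of the observation only moderately. A long jump in one coordinate, such as the half turn in Example 2, costs a fixed amount of distinguishability, so a player can afford only a bounded number of them. A step of length $\epsilon$ gains order $\epsilon$ and costs order $\epsilon^2$, so a player can afford steps of length $n^{-1/2}$ in all the coordinates at once. Only infinitesimal motion survives, and in Example 3 none is available.

In this picture, $w$ is the velocity of the flock and $s$ is the rate at which its density changes. Equation (2.8) is the continuity equation that links them. It is written in terms of the measures $P_\theta$ alone, which is why $\Theta$ needs no geometry of its own.

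In the regular case, the optimal velocity is the Fisher gradient of $m_*=(1+L)^{-1}\beta$, which is the least favorable field of Ref. [6]. The efficient players therefore move normal to the level sets of a smoothed version of $\beta$, and in general cross the original stages obliquely.
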